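\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\title{The Value of Perfect Prediction in Robust Optimization Over Time:\\ Sharp Survival-Time Bounds under Gaussian Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Optimization Over Time (ROOT) looks for solutions that stay acceptable while the environment changes, and many of its methods rely on forecasts. How much survival time a forecast can add has so far been examined through experiments. This paper determines the worst-case answer for convex acceptance regions. We compare the best solution chosen from the law of the dynamics with the best solution chosen after seeing the whole future. When a convex region in $\R^d$ is moved by a Gaussian random walk with any drift and covariance, the ratio of their expected survival times is at most a constant times $\sqrt d/\log^2d$. This order is attained, logarithm included, already under isotropic noise of arbitrarily small variance. A version for horizons reached with high probability holds for every jointly convex acceptance model with centred Gaussian changes, whatever the number of environmental parameters. The ratio is bounded for symmetric regions, and its worst-case order becomes $d$ when the Gaussian assumption is dropped. The same ratio compares the redeployment rates of optimal causal and clairvoyant policies. The main tool is a new inequality for nonnegative kernels of low rank on Gaussian space.
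\end{abstract}

\noindent\textbf{Keywords:} robust optimization over time $\cdot$ survival time $\cdot$ value of information $\cdot$ prophet inequality $\cdot$ Gaussian random walk $\cdot$ convex body

\section{Introduction}\label{sec:intro}

When replacing a running solution is expensive, an optimizer in a changing environment should prefer solutions that last. \emph{Robust Optimization Over Time} (ROOT) was introduced for this situation \citep{yu}. One of its standard criteria is \emph{survival time}, the number of changes until a deployed solution falls below a quality threshold \citep{fu}. Because survival depends on environments that have not yet occurred, the framework of Jin et al.\ \citep{jin} and many later methods include a predictor. The benefit of doing so has been questioned. Adam and Yao \citep{adam} found that a method without any forecast outperformed the published ones on the usual benchmarks.

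Novoa-Hern\'andez \citep{novoa} recently treated survival analytically. For a ball moved by an isotropic Gaussian random walk, that work bounds the expected lifetime of a fixed solution and shows that the current optimum is the best one to deploy. It concludes that a real gain over the current optimum needs a further ingredient, such as richer dynamics or predictive information. It leaves drift, non-spherical regions, risk-sensitive criteria and sequential policies open. This suggests a question about the premise of predictive ROOT: \emph{by what factor can knowledge of the future lengthen the life of a solution?}

Neighbouring fields make related comparisons. Prophet inequalities compare a stopping rule with an observer who sees the whole sequence \citep{krengel}, also for random walks \citep{kleer}, but there the decision is a time rather than a point of $\R^d$. Online tracking \citep{yi} counts the updates needed to stay near an adversarial signal on an integer grid, and its guarantees depend on the tolerance. The scenario approach \citep{calafiore} links feasibility for a sample to feasibility with high probability, at a loss of order $d$, for independent environments. In convex geometry, bodies without a centre of symmetry have been compared with their difference bodies \citep{rudelson}, and their Gaussian mean norms are now understood up to logarithms in a well-chosen linear position \citep{bizeul}. In ROOT the covariance is prescribed, so the position cannot be chosen, and an entire path must be accommodated. To our knowledge, these results do not determine the factor in question.

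This paper determines it, up to absolute constants, for convex regions. Under Gaussian dynamics its largest value in dimension $d\ge2$ has the order of
\[
 \Lambda_d=\frac{\sqrt d}{\log^2 d}
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). Prediction can therefore be worth a polynomial factor even with a single peak and slow isotropic changes. The gain requires asymmetry, since for symmetric regions, including the ball, the factor is bounded. For arbitrary independent and identically distributed (i.i.d.) changes, the worst-case order is $d$.

Section~\ref{sec:model} sets up the model and proves the probabilistic tools. Section~\ref{sec:bounds} derives the matching bounds and treats the symmetric and non-Gaussian regimes. Section~\ref{sec:deployment} applies them to single and repeated deployments, and Section~\ref{sec:conclusion} discusses limitations.

\section{ROOT model with and without prediction}\label{sec:model}

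This section defines the two lifetimes to be compared. It then shows that the absence of a long-lived solution has a dual certificate, and proves the inequality that will rule such certificates out. Throughout, $d\ge2$, so that $\Lambda_d>0.4$. The letters $c,C$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm, and $\gamma$ is the standard Gaussian measure of the relevant dimension.

\subsection{Deployment model and clairvoyant survival time}

A solution $x\in\R^d$ is acceptable in the environment $\theta\in\R^n$ when it is feasible and its fitness satisfies $f(x,\theta)\ge V$. Let $\mathcal A$ be the set of such pairs $(x,\theta)$, and put
\[
 A_x=\{\theta:(x,\theta)\in\mathcal A\},\qquad X=\{x:0\in A_x\}.
\]
In the \emph{convex model}, $\mathcal A$ is closed and convex and $X$ is nonempty and compact. Examples are a conical peak whose centre and height both change, and a bounded convex program with changing right-hand sides. The environment is a random walk, $\theta_0=0$ and $\theta_t=\xi_1+\dots+\xi_t$, with i.i.d.\ increments that are not almost surely zero. For $x\in X$ define
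\[
 \tau(x)=\inf\{t\ge1:\theta_t\notin A_x\},\qquad
 \tau^*=\sup_{x\in X}\tau(x).
\]
Thus $\tau^*$ is the survival time of a \emph{clairvoyant} deployment, and no predictor can exceed it. We call a finite sequence of environments \emph{coverable} if it lies in $A_x$ for a single $x\in X$. Then $\tau^*>N$ exactly when $(\theta_0,\dots,\theta_N)$ is coverable. The coverable sequences of a given length form a closed convex set.

The \emph{moving-landscape model} is the special case
\[
 n=d,\qquad \mathcal A=\{(x,\theta):x-\theta\in K\},
\]
where $K$ is a convex body, that is, a compact convex set with nonempty interior. Here $X=K$. The setting of \citep{novoa} is that of a ball $K$ and $\xi_t\sim\mathcal N(0,\sigma^2I_d)$. In the moving-landscape model we write
\begin{equation}\label{eq:gamma}
 T=\sup_{x\in K}\E[\tau(x)],\qquad T^*=\E[\tau^*],\qquad \Gamma=T^*/T,
\end{equation}
and call $\Gamma$ the \emph{value of perfect prediction}. Since the increments are independent, $T$ is the best expected lifetime available to any method based on past environments, even one that knows their law exactly.

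\subsection{Probabilistic foundations}

We first pass from quantiles to expectations by the block argument used in \citep{novoa}.

\begin{lemma}[Block bounds]\label{lem:block}
In the moving-landscape model, $\Pr(\tau^*>k)\to0$ as $k\to\infty$. Let $k\ge1$ and $q<1$. If $\Pr(\tau^*>k)\le q$, then $T^*\le k/(1-q)$. If $\Pr(\tau(x)>k)\le q$ for all $x\in K$, then $T\le k/(1-q)$.
\end{lemma}

\begin{proof}
A coverable path stays in the bounded set $K-K$, which the walk leaves almost surely. A sequence starting at $0$ is coverable exactly when it lies in a translate of $-K$. Hence $\tau^*>jk$ implies that $j$ independent blocks of length $k$, each translated to start at $0$, are coverable. So $\Pr(\tau^*>jk)\le q^j$. Under the second hypothesis, the Markov property of $x-\theta_t$ gives $\Pr(\tau(x)>jk)\le q^j$. Summing the tails proves both bounds.
\end{proof}

For a closed convex set $B\ni0$, let $p_B(v)=\inf\{\lambda>0:v\in\lambda B\}$ be its gauge. For centred Gaussian increments, define the \emph{exposure} of $x\in X$ by
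\[
 \ell(x)=\E[p_{A_x}(\xi_1)]\in[0,\infty].
\]
It is the mean fraction of the available margin that one change consumes.

\begin{lemma}[Gauges and exposure]\label{lem:gauge}
\textup{(a)} If $B$ is closed and convex and $\gamma(B)\ge3/4$, then $0\in B$ and $\int p_B\,d\gamma\le3$.

\textup{(b)} For centred Gaussian increments, $\ell$ is convex on $X$, and for $r>0$,
\begin{equation}\label{eq:doob}
 \Pr\Bigl(\max_{t\le k}p_{A_x}(\theta_t)>r\Bigr)\le\frac{\sqrt k\,\ell(x)}{r}.
\end{equation}
In particular, $\Pr(\tau(x)\le k)\le\sqrt k\,\ell(x)$.
\end{lemma}

\begin{proof}
(a) If $B$ missed a point of norm at most $1/2$, it would lie in a half-space of measure at most $\Phi(1/2)<3/4$, where $\Phi$ is the normal distribution function. So $p_B$ is $2$-Lipschitz, and its standard deviation is at most $2$ by the Gaussian Poincar\'e inequality. Its median is at most $1$, and mean and median differ by at most one standard deviation.

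(b) The function $x\mapsto\sup\{s\ge0:sv\in A_x\}$ is nonnegative and concave, so its reciprocal $p_{A_x}(v)$ is convex in $x$. If $\ell(x)<\infty$, then $p_{A_x}(\theta_t)$ is a submartingale with mean $\sqrt t\,\ell(x)$, and \eqref{eq:doob} is Doob's inequality.
\end{proof}

A \emph{valid inequality} is a pair $(\varphi,y)$, with $\varphi$ affine on $\R^d$ and $y\in\R^n$, such that $\ip{\theta}{y}\le\varphi(x)$ for all $(x,\theta)\in\mathcal A$. These pairs form a convex cone $\mathcal V$, and each such $\varphi$ is nonnegative on $X$. If every solution is likely to fail, one family of valid inequalities witnesses this for all solutions at once.

\begin{lemma}[Dual certificate]\label{lem:dual}
Let $Y$ be a random vector with $\Pr(Y\in A_x)\le3/4$ for all $x\in X$. There is a finitely valued Borel map $v\mapsto(\varphi_v,y_v)\in\mathcal V$ such that
\[
 \E[\varphi_Y(x)]\le1\quad\text{for all }x\in X,\qquad
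 \Pr\bigl(\ip{Y}{y_Y}\ge1/400\bigr)\ge0.15 .
\]
\end{lemma}

\begin{proof}
For $x\in X$ let $\rho(x,v)=\max\{r\in[0,1]:rv\in A_x\}$. We claim that
\begin{equation}\label{eq:rho}
 \rho(x,v)=\inf_{(\varphi,y)\in\mathcal V}\bigl\{\varphi(x)+(1-\ip vy)_+\bigr\}.
\end{equation}
Every valid inequality has $\varphi(x)\ge\rho(x,v)\ip vy_+$, so the infimum is at least $\rho(x,v)$. The pair $(0,0)$ has value $1$. If $\rho(x,v)<r\le1$, separating $(x,rv)$ from $\mathcal A$ gives a valid inequality with $r\ip vy>\varphi(x)\ge0$. Normalized so that $\ip vy=1$, it has value below $r$. This proves \eqref{eq:rho}.

For a finitely valued Borel map $\psi:v\mapsto(\varphi_v,y_v)\in\mathcal V$, put
\[
 \Psi(x,\psi)=\E\bigl[\varphi_Y(x)+(1-20\ip{Y}{y_Y})_+\bigr].
\]
Fix $x$ and a dense sequence in $\mathcal V$ beginning with $(0,0)$. Choose for each $v$ the best of the first $k$ terms, and let $k\to\infty$. By \eqref{eq:rho} and dominated convergence,
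\[
 \inf_\psi\Psi(x,\psi)=\E[\rho(x,20Y)]\le\tfrac34+\tfrac14\cdot\tfrac1{20}<0.77 .
\]
The set $X$ is compact and convex, the maps $\psi$ form a convex set, and $\Psi$ is affine in $x$ and convex in $\psi$. Under these conditions the minimax theorem \citep{fan} gives $\inf_\psi\max_x\Psi=\max_x\inf_\psi\Psi$. Hence one map satisfies $\Psi(x,\psi)\le0.8$ for all $x\in X$. Both terms of $\Psi$ are nonnegative. The first assertion follows, and Markov's inequality gives $\Pr(\ip Y{y_Y}<1/400)\le0.8/0.95<0.85$.
\end{proof}

The logarithm in $\Lambda_d$ comes from a random vector with small covariance and a large partial sum. The construction is the Hilbert-matrix form of Menshov's example in the theory of orthogonal series \citep{kashin}.

\begin{lemma}[Menshov vector]\label{lem:menshov}
Let $m\ge4$, let $J$ be uniform on $\{\lceil m/2\rceil,\dots,m\}$, and let $\varepsilon$ be an independent uniform sign. The vector $z\in\R^m$ with $z_i=\varepsilon/(J-i+\frac12)$ satisfies
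\[
 |z|^2\le\pi^2,\qquad \E[zz^\top]\preceq\frac{2\pi^2}{m}I,\qquad
 \varepsilon(z_1+\dots+z_J)\ge\tfrac12\log m .
\]
\end{lemma}

\begin{proof}
For $r\in\mathbb Z$ we have $1/(r+\frac12)=-i\pi\int_0^1e^{\pi it}e^{2\pi irt}\,dt$. These numbers are thus the Fourier coefficients of a function of constant modulus $\pi$. Their squares sum to $\pi^2$, and every submatrix of $(1/(j-i+\frac12))_{j,i\in\mathbb Z}$ has operator norm at most $\pi$. Since $J$ takes at least $m/2$ values, the first two claims follow. The last sum is at least $\sum_{r=1}^J1/r\ge\log(m/2)\ge\frac12\log m$.
\end{proof}

\subsection{An inequality for nonnegative kernels of low rank}

A certificate evaluated at the clairvoyant's solution is a nonnegative function of two variables, the path and the test direction. Its rank is at most $d+1$, because valid inequalities are affine in $x$. This is the only way in which the dimension will enter. We show that the mean of such a kernel stays bounded when its two arguments are weakly correlated.

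Let $G\in\R^n$ and $U=(U_1,\dots,U_m)\in\R^m\otimes\R^n$ be independent standard Gaussian vectors. For $h\in\R^m$ with $|h|\le1$, define
\[
 U^h=h\otimes G+\bigl((I_m-hh^\top)^{1/2}\otimes I_n\bigr)U .
\]
This vector is again standard Gaussian, and its $i$th block has correlation $h_i$ with $G$. Put $\kappa=10^{-3}$.

\begin{proposition}[Low-rank kernel inequality]\label{prop:kernel}
There is an absolute integer $D_0\ge4^{20}$ with the following property. Let $D\ge D_0$, $m=\lfloor D^{1/20}\rfloor$ and $n\ge1$. Let
$F(u,g)=\sum_{a=1}^D\alpha_a(u)\beta_a(g)$, with bounded Borel factors, satisfy
\[
 F\ge0,\qquad \E[F(u,G)]\le1\ \text{ for all }u,\qquad \E[F(U,g)]\le1\ \text{ for all }g.
\]
Let $h$ be a finitely valued symmetric random vector in $\R^m$, independent of $(U,G)$, with $\E[hh^\top]\preceq\kappa D^{-1/2}I$ and $|h|^2\le mD^{-1/2}$. Then there is a Borel set $\Omega\subset\R^n$ with $\gamma(\Omega)\ge0.99$ and
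\[
 \E[F(U^h,G)\mathbf 1_\Omega(G)]\le3 .
\]
\end{proposition}

The proof expands $F$ in Hermite polynomials of $u$. Beyond the constant term, only degree two matters. To bound that term we construct a second joint law under which it changes sign, and use $F\ge0$. Combining couplings to isolate a Hermite degree is in the spirit of Pisier's estimate of the Rademacher projection \citep{pisier}, and Step~2 is the usual derivation of level inequalities from hypercontractivity \citep{odonnell}.

We use the following standard facts \citep{janson}, where $\Pi_q$ is the orthogonal projection of $L^2(\gamma)$ onto the Hermite polynomials of degree $q$.
\begin{itemize}
\item[(H1)] For $\phi\in L^2(\gamma)$, one has $\int\phi(u)e^{\ip wu-|w|^2/2}\,d\gamma(u)=\sum_q\ip{t_q}{w^{\otimes q}}/\sqrt{q!}$, where $t_q$ is a symmetric tensor and $\Pi_q\phi\mapsto t_q$ is a linear isometry onto the symmetric $q$-tensors.
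\item[(H2)] The Ornstein--Uhlenbeck operator with correlation $\rho$ multiplies $\Pi_q\phi$ by $\rho^q$, and it is a contraction from $L^{1+\rho^2}$ to $L^2$.
\item[(H3)] A polynomial $\phi$ of degree at most $4$ satisfies $\|\phi\|_p\le(p-1)^2\|\phi\|_2$ for $p\ge2$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Matrices carry the Frobenius inner product and norm $\|\cdot\|_{\mathrm F}$. We identify kernels with integral operators between the Gaussian $L^2$ spaces, and write $\|\cdot\|_{S_p}$ for the $\ell_p$ norm of the singular values. The $S_2$ norm is the $L^2$ norm of the kernel. Every $o(1)$ below is bounded by a function of $D$ alone that tends to zero.

\emph{Step 1: the set $\Omega$.} Let $W=\E[hh^\top]$, and write $\Pi_2\alpha_a(u)=\ip{B_a}{uu^\top-I}$ with $B_a$ symmetric. There are symmetric $n\times n$ matrices $\bar B_a$ with $\ip{B_a}{W\otimes M}=\ip{\bar B_a}{M}$ for every symmetric $M$. Let $P$ be the orthogonal projection onto their span, which has dimension at most $D$. Put
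\[
 Z(g)=P(gg^\top-I).
\]
The variance of $\ip{M}{GG^\top-I}$ is $2\|M\|_{\mathrm F}^2$ for symmetric $M$, so $Z(G)$ is centred with covariance $2P$. Consequently, for an independent copy $G'$ of $G$,
\begin{equation}\label{eq:Z}
 \E\|Z(G)\|_{\mathrm F}^2\le2D,\qquad \E\ip{Z(G)}{Z(G')}^2\le4D .
\end{equation}
The set $\Omega=\{g:\|Z(g)\|_{\mathrm F}^2\le200D\}$ has measure at least $0.99$. Replace each $\beta_a$ by $\beta_a\mathbf 1_\Omega$. The hypotheses still hold, and we must show that $\E[F(U^h,G)]\le3$.

\emph{Step 2: the Hermite components.} By Schur's test the operator $F$ has norm at most $1$. Its rank is at most $D$, so $\|F\|_2^2\le D$. Let $F_q(\cdot,g)=\Pi_qF(\cdot,g)$, again a kernel of rank at most $D$. By (H2) with $\rho=1/4$ and H\"older's inequality,
\[
 \|F_q(\cdot,g)\|_2\le4^q\|F(\cdot,g)\|_{17/16}
 \le4^q\|F(\cdot,g)\|_1^{15/17}\|F(\cdot,g)\|_2^{2/17}.
\]
Since $\|F(\cdot,g)\|_1\le1$, squaring, integrating and applying Jensen's inequality gives
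\begin{equation}\label{eq:level}
 \|F_q\|_2\le4^qD^{1/17}.
\end{equation}

\emph{Step 3: reduction to degree two.} Fix a value of $h$. If $\phi=\Pi_q\phi$, then
\[
 \bigl\|\E[\phi(U^h)\mid G]\bigr\|_2\le|h|^q\|\phi\|_2 .
\]
Indeed, after a rotation of $\R^m$ we have $h=|h|e_1$. The conditional expectation then integrates out the last $m-1$ blocks and applies the operator in (H2), with $\rho=|h|$, to the first. Applying this to each term of the singular value decomposition of $F_q$, we obtain
\[
 |\E[F_q(U^h,G)]|\le|h|^q\|F_q\|_{S_1}\le(4|h|)^qD^{1/2+1/17}.
\]
Now average over $h$. Odd degrees vanish, because $h$ is symmetric and $(U^{-h},G)$ has the law of $(-U^h,G)$. Degree zero contributes at most $1$. The even degrees from four on contribute at most
$D^{1/2+1/17}\sum_{j\ge2}(16D^{-9/20})^j=o(1)$.
Finally, $\E[U^h(U^h)^\top-I\mid G]=W\otimes(GG^\top-I)$, and $P\bar B_a=\bar B_a$. Therefore
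\begin{equation}\label{eq:Q}
 \E[F(U^h,G)]\le1+Q+o(1),\qquad
 Q=\sum_a\E\bigl[\beta_a(G)\ip{\bar B_a}{Z(G)}\bigr].
\end{equation}

\emph{Step 4: reversing the sign of $Q$.} Define the symmetric matrix
\[
 R(g)=-\mathbf 1_\Omega(g)\,W\otimes Z(g).
\]
It satisfies $\|R(g)\|_{\mathrm{op}}^2\le200\kappa^2$ and $\|R(g)\|_{\mathrm F}^2\le200\kappa^2m$. Let $L(\cdot,g)$ be the density of $\mathcal N(0,I+R(g))$ with respect to $\gamma$, and let $L_q(\cdot,g)=\Pi_qL(\cdot,g)$. For any symmetric $R$ with $\|R\|_{\mathrm{op}}<1$, the density of $\mathcal N(0,I+R)$ has squared $L^2(\gamma)$ norm $\det(I-R^2)^{-1/2}$, and its transform in (H1) is $e^{\ip{Rw}{w}/2}$. Hence $L_q=0$ for odd $q$, and $L_{2j}(\cdot,g)$ corresponds to the tensor
\begin{equation}\label{eq:tensor}
 c_j\Sym\bigl(R(g)^{\otimes j}\bigr),\qquad c_j=\frac{\sqrt{(2j)!}}{2^jj!}\le1,
\end{equation}
where $\Sym$ is the orthogonal projection onto symmetric $2j$-tensors. We have $\ip{F_0}{L_0}\le1$. Since the $\beta_a$ vanish outside $\Omega$, we also have
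$\ip{F_2}{L_2}=\sum_a\E[\beta_a(G)\ip{B_a}{R(G)}]=-Q$.
Both $F$ and $L$ are nonnegative, so
\begin{equation}\label{eq:positive}
 0\le\ip FL\le1-Q+\sum_{j\ge2}|\ip{F_{2j}}{L_{2j}}| .
\end{equation}

\emph{Step 5: the remainder in \eqref{eq:positive}.} First let $2\le j\le m$. By \eqref{eq:tensor}, the operator $L_{2j}$ is the operator $M_j:b\mapsto\E[b(G)R(G)^{\otimes j}]$ followed by a contraction. The kernel of $M_j^*M_j$ is $\ip{R(g)}{R(g')}^j$, so
\[
 \|L_{2j}\|_{S_4}^4\le\|M_j^*M_j\|_{S_2}^2=\E\ip{R(G)}{R(G')}^{2j}.
\]
Now $|\ip{R(G)}{R(G')}|\le\|W\|_{\mathrm F}^2\,|\ip{Z(G)}{Z(G')}|$ and $\|W\|_{\mathrm F}^2\le\kappa^2m/D$. The variable $\ip{Z(G)}{Z(G')}$ is a polynomial of degree at most four in $(G,G')$. By (H3) and \eqref{eq:Z}, its $L^{2j}$ norm is at most $8j^2\sqrt D$. Hence
\[
 \|L_{2j}\|_{S_4}\le(m^3D^{-1/2})^{j/2}\le(D^{-7/20})^{j/2}.
\]
The rank bound gives $\|F_{2j}\|_{S_{4/3}}\le D^{1/4}\|F_{2j}\|_2$. By H\"older's inequality for Schatten norms and \eqref{eq:level},
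\[
 \sum_{j=2}^m|\ip{F_{2j}}{L_{2j}}|
 \le D^{1/4+1/17}\sum_{j\ge2}(256D^{-7/20})^{j/2}=o(1),
\]
because $1/4+1/17<7/20$.

For $j>m$, note that doubling $R(g)$ multiplies \eqref{eq:tensor} by $2^j$. Thus
\[
 \sum_{j\ge0}4^j\|L_{2j}(\cdot,g)\|_2^2=\det(I-4R(g)^2)^{-1/2}\le e^{4\|R(g)\|_{\mathrm F}^2}\le2^m .
\]
It follows that $\sum_{j>m}\|L_{2j}\|_2^2\le2^{-m}$. By Cauchy--Schwarz, these terms contribute at most $\sqrt D\,2^{-m/2}=o(1)$.

So \eqref{eq:positive} gives $Q\le1+o(1)$, and \eqref{eq:Q} gives $\E[F(U^h,G)]\le2+o(1)$. This is at most $3$ when $D_0$ is large enough.
\end{proof}

\section{Analytical bounds on the value of prediction}\label{sec:bounds}

We first construct a landscape on which prediction gains a factor of order $\Lambda_d$. We then use Proposition~\ref{prop:kernel} to show that no convex landscape allows more, and finally examine the roles of asymmetry and of the Gaussian law.

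\subsection{A lower bound from a matrix budget}

In the example, part of the solution is a positive semidefinite matrix that distributes a fixed budget of protection over the directions of change. A clairvoyant can spend the budget on the directions that the path will take.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $d\ge2$ there is a convex body $K\subset\R^d$ such that, for increments $\mathcal N(0,\sigma^2I_d)$ and every $0<\sigma\le1/d$,
\[
 \Gamma\ge c\,\Lambda_d .
\]
\end{theorem}

\begin{proof}
Let $r$ be the largest integer with $r(r+3)/2\le d$, so that $r$ has order $\sqrt d$. Write the points of $\R^d$ as $(v,M,w)$, where $v\in\R^r$, $M$ is a symmetric $r\times r$ matrix, and $w$ collects any remaining coordinates. Consider the convex body
\[
 K_0=\{(v,M,w):vv^\top\preceq M,\ \tr M\le1,\ |w|\le1\}.
\]
Let $(B,B',B'')$ be a standard Brownian motion in $\R^d$, split in the same way. Choose $\zeta=\zeta(d)>0$ so small that the event
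\[
 \mathcal E=\bigl\{\|\zeta B'(s)\|_{\mathrm{op}}\le1/(4r)\text{ and }|\zeta B''(s)|\le1\text{ for all }s\le257\bigr\}
\]
has probability at least $3/4$. We analyse $K_0$ under the walk $\theta_t=(B,\zeta B',\zeta B'')(\sigma^2t)$. The linear map $(v,M,w)\mapsto(v,M/\zeta,w/\zeta)$ preserves all survival times, makes the walk isotropic, and sends $K_0$ to the required body $K$.

\emph{The clairvoyant solution.} We use the dyadic decomposition of the Rademacher--Menshov theorem \citep{kashin}. Put $L=\lceil2\log_2r\rceil$ and $s_*=1/(4r(L+5)^2)$. For each dyadic subinterval $I$ of $[0,s_*]$ of generation $0,\dots,L$, let $\Delta_I$ be the increment of $B$ over $I$. Let $\omega$ be the largest value of $|B(s)-B(\min I)|$ over intervals $I$ of generation $L$ and $s\in I$. Doob's $L^4$ inequality gives
\[
 \E[\omega^4]\le2^L(4/3)^4\,3r^2(s_*2^{-L})^2\le10s_*^2,
\]
so $\E[\omega^2]\le4s_*$. For $s\le s_*$, the vector $B(s)$ is a sum of at most $L+1$ distinct increments $\Delta_I$ and a vector of norm at most $\omega$. By Cauchy--Schwarz,
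\[
 B(s)B(s)^\top\preceq M_*:=(L+2)\Bigl(\sum_I\Delta_I\Delta_I^\top+\omega^2I_r\Bigr).
\]
Moreover, $\E[\tr M_*]\le(L+2)(L+5)rs_*\le1/4$. So with probability at least $1/4$, both $\mathcal E$ and $\tr M_*\le1/2$ hold. On that event, $x=(0,M_*+I_r/(4r),0)$ satisfies $x-\theta_t\in K_0$ whenever $\sigma^2t\le s_*$. Therefore $T^*\ge s_*/(4\sigma^2)$.

\emph{A fixed solution.} Let $x=(v,M,w)\in K_0$ and $k=\lceil256/(r\sigma)^2\rceil$, so that $256\le r^2\sigma^2k\le257$. Put $Y=B(\sigma^2k)$ and $M'=M+I_r/r$. If $\mathcal E$ holds and $\tau(x)>k$, then $vv^\top\preceq M'$ and $(v-Y)(v-Y)^\top\preceq M'$. Hence $Y^\top(M')^{-1}Y\le4$.

Since $\tr M'\le2$, the number $\nu$ of eigenvalues of $M'$ not exceeding $4/r$ is at least $r/2$. Projecting on their eigenvectors gives $Y^\top(M')^{-1}Y\ge(64/r)\chi^2_\nu$, where $\chi^2_\nu$ is a chi-square variable. Survival on $\mathcal E$ thus forces $\chi^2_\nu\le\nu/8$. By Chernoff's bound, this has probability at most $(e^{7/8}/8)^{\nu/2}<0.55$. So $\Pr(\tau(x)>k)\le0.8$ for every $x\in K_0$, and Lemma~\ref{lem:block} yields $T\le5k\le1285/(r\sigma)^2$.

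Together, the two estimates give $\Gamma\ge cr/(L+5)^2$, which has the order of $\Lambda_d$.
\end{proof}

The body $K$ is an acceptance region of the concave fitness $-p_{K-x_0}(x-x_0)^2$, for any interior point $x_0$. The example therefore differs from the model of \citep{novoa} only in the shape of the peak. The gap persists as $\sigma\downarrow0$, when both lifetimes are long.

\subsection{A matching upper bound}

The upper bound is first proved for horizons reached with high probability. In that form it holds in the general convex model and does not depend on the number $n$ of environmental parameters.

\begin{theorem}[Horizon bound]\label{thm:horizon}
There is an absolute constant $C_0\ge1$ with the following property. Consider the convex model with increments $\mathcal N(0,\Sigma)$. If $N\ge C_0\Lambda_d$ is an integer and $\Pr(\tau^*>N)\ge3/4$, then some deterministic $x\in X$ satisfies $\ell(x)\le C_0\sqrt{\Lambda_d/N}$. Consequently,
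\[
 \Pr(\tau(x)>k)\ge1-C_0\sqrt{k\Lambda_d/N}\qquad\text{for every }k\ge1 .
\]
\end{theorem}

\begin{proof}
Replacing each $A_x$ by its preimage under $\Sigma^{1/2}$, we may assume $\Sigma=I_n$. Put $D=\max\{d+1,D_0\}$ and $m=\lfloor D^{1/20}\rfloor$. If $C_0$ is large enough, then $N\ge m$, so $b=\lfloor N/m\rfloor\ge N/(2m)$.

Let $H_0$ be the set of $u\in(\R^n)^m$ for which the sequence $\sqrt b\,(u_1+\dots+u_j)$, $j\le m$, is coverable. It is closed and convex. Observing the walk at the times $b,2b,\dots,mb$ shows that $\gamma(H_0)\ge3/4$. By Lemma~\ref{lem:gauge}(a) and Markov's inequality, $H=300H_0$ has measure at least $0.99$. Put $\lambda=\sqrt b/300$. By measurable selection from a correspondence with closed graph and compact values, there is a Borel map $u\mapsto x(u)\in X$, constant outside $H$, such that
\begin{equation}\label{eq:select}
 \lambda(u_1+\dots+u_j)\in A_{x(u)}\qquad\text{for all }u\in H,\ j\le m .
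\end{equation}

Take $(J,\varepsilon,z)$ from Lemma~\ref{lem:menshov}, independent of $(U,G)$, and set
\[
 a^2=\frac{\kappa m}{2\pi^2\sqrt D},\qquad h=az,\qquad
 \eta=\tfrac12a\log m,\qquad s=10^{-7}\lambda\eta ,
\]
with $a>0$. Then $h$ satisfies the hypotheses of Proposition~\ref{prop:kernel}. We claim that $\Pr(sG\in A_x)>3/4$ for some $x\in X$.

Suppose not. Lemma~\ref{lem:dual}, applied to $Y=sG$, gives a finitely valued family $(\varphi_g,y_g)$ of valid inequalities such that $\E[\varphi_G(x)]\le1$ on $X$ and
\[
 \Omega_1=\{g:\ip g{y_g}\ge1/(400s)\}
\]
has measure at least $0.15$. By Fubini's theorem and Markov's inequality, the set $\Omega_2=\{g:\E[\varphi_g(x(U))]\le25\}$ has measure at least $0.96$. Define
\[
 F(u,g)=\tfrac1{25}\,\varphi_g(x(u))\,\mathbf 1_{\Omega_2}(g).
\]
Each $\varphi_g$ is affine, so $F$ is a sum of $d+1$ products of bounded Borel functions. It is nonnegative, and both of its partial means are at most $1$. Let $\Omega$ be the set supplied by Proposition~\ref{prop:kernel}.

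By the definition of $U^h$,
\[
 U^h_1+\dots+U^h_J=(h_1+\dots+h_J)\,G+\Xi,
\]
where $\Xi$ is centred Gaussian conditionally on $(G,J,\varepsilon)$. Consider the event that
\[
 G\in\Omega\cap\Omega_1\cap\Omega_2,\qquad\varepsilon=1,\qquad\ip\Xi{y_G}\ge0,\qquad U^h\in H .
\]
The first three conditions hold together with probability at least $0.1\cdot\frac12\cdot\frac12$. The last fails with probability at most $0.01$, because $U^h$ is standard Gaussian. So the event has probability at least $0.015$. On it, \eqref{eq:select} and validity give
\[
 25F(U^h,G)\ge\lambda\ip{U^h_1+\dots+U^h_J}{y_G}\ge\frac{\lambda\eta}{400s}=25000 .
\]
Hence $\E[F(U^h,G)\mathbf 1_\Omega(G)]\ge15$, contradicting Proposition~\ref{prop:kernel}. This proves the claim.

For this $x$, Lemma~\ref{lem:gauge}(a) gives $\ell(x)\le3/s$. Since $bm\ge N/2$ and $\log m\ge c\log D$, we have $s^2\ge cN\log^2D/\sqrt D$, which is at least a constant times $N/\Lambda_d$. The last assertion follows from Lemma~\ref{lem:gauge}(b).
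\end{proof}

For a moving landscape, time reversal separates the drift from the noise, and the block bounds convert horizons into expectations.

\begin{theorem}[Upper bound]\label{thm:upper}
For every convex body $K\subset\R^d$ and all increments $\mathcal N(\mu,\Sigma)$ that are not almost surely zero,
\[
 \Gamma\le C\Lambda_d .
\]
With Theorem~\ref{thm:lower}, this gives
\[
 \sup_{K,\mu,\Sigma}\ \frac{\E[\sup_{x\in K}\tau(x)]}{\sup_{x\in K}\E[\tau(x)]}
 =\Theta\!\left(\frac{\sqrt d}{\log^2d}\right).
\]
\end{theorem}

\begin{proof}
Let $N\ge0$ be the largest integer with $\Pr(\tau^*>N)\ge7/8$. Lemma~\ref{lem:block} gives $T^*\le8(N+1)$. Since $T\ge1$, we may assume $N\ge C_0\Lambda_d$.

Write $\theta_t=t\mu+S_t$, where $S$ is a centred walk, and consider sequences indexed by $0\le t\le N$. The sequence $t\mu-S_t$ has the same law as $\theta_t$. The sequence $-t\mu+S_t$ has the law of $\theta_{N-t}-\theta_N$, whose range is a translate of the range of $\theta_t$. So each of
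\[
 t\mu+S_t,\qquad t\mu-S_t,\qquad -t\mu+S_t
\]
is coverable with probability at least $7/8$. Averages of coverable sequences are coverable. Averaging the first two shows that some $x_1\in K$ has $t\mu\in A_{x_1}$ for all $t\le N$. Averaging the first and third shows that $S_t$ is coverable with probability at least $3/4$. Theorem~\ref{thm:horizon}, applied to $S$, gives $x_0\in K$ with exposure at most $C_0\sqrt{\Lambda_d/N}$.

Put $k=\lfloor N/(16C_0^2\Lambda_d)\rfloor\le N/2$. By \eqref{eq:doob} with $r=1/2$, with probability at least $1/2$ we have $2S_t\in A_{x_0}$ for all $t\le k$. Also $2t\mu\in A_{x_1}$ for these $t$. On that event, convexity shows that $x=(x_0+x_1)/2$ satisfies $\theta_t\in A_x$ for all $t\le k$. Therefore $T\ge(k+1)/2\ge N/(32C_0^2\Lambda_d)$.
\end{proof}

The bound applies to every source of information about the future. It also shows that drift and anisotropy do not raise the worst case above its isotropic order.

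\subsection{Symmetric and non-Gaussian regimes}

Two further regimes show what the order $\Lambda_d$ depends on. In the first the region is symmetric, and in the second the changes have an arbitrary law.

\begin{proposition}[Symmetric regions]\label{prop:symmetric}
If $K=-K$ and the increments are Gaussian, then $\Gamma\le C$. If also $\mu=0$, the centre satisfies $T^*\le C\,\E[\tau(0)]$.
\end{proposition}

\begin{proof}
Take $N$, $S$ and $x_1$ as in the proof of Theorem~\ref{thm:upper}, with $x_1=0$ if $\mu=0$. The case $N=0$ is trivial. Otherwise $S_N\in K-K=2K$ with probability at least $3/4$. Since $A_0=K$, Lemma~\ref{lem:gauge}(a) shows that $x_0=0$ has exposure at most $6/\sqrt N$. The last paragraph of that proof, with $k=\lfloor N/576\rfloor$, gives $\E[\tau(x_1/2)]\ge(N+1)/1152$.
\end{proof}

In the model of \citep{novoa}, the current optimum is thus within a constant factor of the clairvoyant solution in every dimension.

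\begin{proposition}[Arbitrary increments]\label{prop:iid}
The supremum of $\Gamma$ over all convex bodies in $\R^d$ and all increment laws is $\Theta(d)$. No moment assumption is needed.
\end{proposition}

\begin{proof}
For the lower bound, let $K=\{x\ge0:\sum_ix_i\le d/2\}$, and let $\xi_t$ be uniform on the coordinate vectors. The choice $x=\theta_{\lfloor d/2\rfloor}$ gives $\tau^*\ge d/2$. A fixed $x\in K$ has at most $d/2$ coordinates of size at least $1$, so $\Pr(\tau(x)>1)\le1/2$. By Lemma~\ref{lem:block}, $T\le2$ and $\Gamma\ge d/4$.

For the upper bound, let $N$ be the largest integer with $\Pr(\tau^*>N)\ge0.99$, so that $T^*\le100(N+1)$. Put $\beta=1/750$, $r=80d/\beta^2$ and $k=\lfloor N/r\rfloor$. It suffices to prove $T\ge(k+1)/2$, and we may assume $k\ge1$. Let $Y_0,\dots,Y_r$ be independent copies of $\theta_k$. Put $Q=\sum_{i=1}^rY_iY_i^\top$, and let $E=\{Q^{1/2}v:|v|\le1\}$.

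We first use a leave-one-out argument familiar from leverage-score sampling \citep{cohen}. With $\dagger$ denoting the pseudoinverse, the numbers $\lambda_i=Y_i^\top(Q+Y_0Y_0^\top)^\dagger Y_i$ are exchangeable and sum to at most $d$. Also $Y_0Y_0^\top\preceq\lambda_0(Q+Y_0Y_0^\top)$, so $\lambda_0\le\beta^2/2$ implies $Y_0\in\beta E$. Hence $\Pr(Y_0\notin\beta E)<1/40$, and with probability greater than $1/2$,
\begin{equation}\label{eq:leverage}
 \Pr(Y_0\notin\beta E\mid Y_1,\dots,Y_r)\le1/20 .
\end{equation}

Next, any fixed subsum of $Y_1,\dots,Y_r$ has the law of some $\theta_t$ with $t\le N$, so it lies in $K-K$ with probability at least $0.99$. Call $\varepsilon\in\{\pm1\}^r$ good if $Z_\varepsilon=\sum_{i=1}^r\varepsilon_iY_i$ lies in $2(K-K)$. Each $\varepsilon$ is good with probability at least $0.98$. So with probability at least $1/2$, a fraction at least $0.96$ of all $\varepsilon$ is good. Fix $Y_1,\dots,Y_r$ for which both this and \eqref{eq:leverage} hold.

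We now average segments, as in \citep{rudelson}. For good $\varepsilon$ write $Z_\varepsilon=2(a_\varepsilon-b_\varepsilon)$ with $a_\varepsilon,b_\varepsilon\in K$, and let $x\in K$ be the average of the points $b_\varepsilon$. For every $w\in\R^d$,
\[
 \max_{y\in K}\ip yw\ge\ip{b_\varepsilon}w+\tfrac12\ip{Z_\varepsilon}w_+ .
\]
Khintchine's inequality $\E_\varepsilon|\ip{Z_\varepsilon}w|\ge(w^\top Qw/3)^{1/2}$ and Cauchy--Schwarz give
\[
 \E_\varepsilon\bigl[\ip{Z_\varepsilon}w_+\mathbf 1_{\{\varepsilon\text{ good}\}}\bigr]
 \ge\Bigl(\frac1{2\sqrt3}-0.2\Bigr)\sqrt{w^\top Qw}\ge0.08\sqrt{w^\top Qw}.
\]
Averaging over good $\varepsilon$ and comparing support functions yields $K\supset x+E/25$.

Finally, Montgomery-Smith's inequality \citep{montgomery} states that sums of i.i.d.\ vectors in any normed space satisfy
$\Pr(\max_{t\le k}\|\theta_t\|>u)\le9\Pr(\|\theta_k\|>u/30)$.
Apply it to the norm whose unit ball is the ellipsoid of $Q+\delta I$, and let $\delta\downarrow0$. These norms increase to $p_E$. With $u=1/25$ and \eqref{eq:leverage}, we get $\Pr(\tau(x)\le k)\le9/20$, and so $T\ge(k+1)/2$.
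\end{proof}

\section{Deployment analysis}\label{sec:deployment}

The bounds apply both to a single deployment with a required horizon and to a sequence of replacements. Both applications are analytical, and no simulation is used.

\subsection{Decision support before forecasting}

Consider the convex model with centred Gaussian changes, and let $\ell_*=\inf_{x\in X}\ell(x)$. By Lemma~\ref{lem:gauge}, this is the value of a convex stochastic program involving only one environmental change. If $N<1/(16\ell_*^2)$, a near-minimizer reaches the horizon $N$ with probability at least $3/4$, without any forecast. If
\[
 N>\Lambda_d\max\{C_0,\ C_0^2/\ell_*^2\},
\]
Theorem~\ref{thm:horizon} shows that no forecast can reach it with that probability. Prediction can decide whether the requirement is met only between these two thresholds.

\subsection{Sequential deployment analysis}

In the moving-landscape model, a \emph{policy} must hold an acceptable solution in every environment and may redeploy at any time. It is \emph{causal} if its action at time $t$ depends only on $\theta_0,\dots,\theta_t$ and independent randomness. Its \emph{rate} is the upper limit, as $N\to\infty$, of the expected number of deployments before time $N$ divided by $N$.

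\begin{corollary}[Redeployment rates]\label{cor:rates}
The infimum of the rates is $1/T$ for causal policies and $1/T^*$ for policies that know the whole path. Perfect prediction therefore divides the optimal rate by exactly $\Gamma$. The largest possible saving is a factor $\Theta(\Lambda_d)$ under Gaussian dynamics and $\Theta(d)$ under arbitrary i.i.d.\ increments.
\end{corollary}

\begin{proof}
Let $I_t$ indicate a deployment at time $t$, and let $\tau_t$ be the time the solution deployed then would survive. Every environment is served, so $N\le\sum_{t<N}I_t\tau_t$. For a causal policy, $\E[I_t\tau_t]\le T\,\E[I_t]$, so the rate is at least $1/T$. Deploying $\theta_t+x$ at time $0$ and at each failure time $t$ gives rate $1/\E[\tau(x)]$, by the elementary renewal theorem. This proves the causal case.

With full knowledge, consider the greedy policy that chooses a longest-lived solution at each failure. By induction, its $j$th deployment occurs no earlier than that of any other policy. Since $\tau^*$ is a stopping time, its episode lengths are independent copies of $\tau^*$, and its rate is $1/T^*$. The final statement follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} and Proposition~\ref{prop:iid}.
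\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

We have determined how much survival time, and how many redeployments, can depend on knowledge of the future when the acceptance region is convex. The worst-case factor is of order $\sqrt d/\log^2d$ for Gaussian changes and of order $d$ for arbitrary i.i.d.\ changes. For symmetric regions under Gaussian changes it is bounded. A benchmark made of one symmetric peak with Gaussian moves can therefore never show an advantage of prediction that grows with the dimension. The landscape of Theorem~\ref{thm:lower} shows the largest growth possible.

The results have limitations. The constants were chosen to keep the proofs short, so the bounds describe growth with the dimension and are not numerical estimates for small problems. Convexity excludes landscapes with several peaks, and the increments are independent with a known law. In the general convex model we compare horizons under centred noise, whereas the comparison of expectations uses the moving-landscape structure. Finally, $\Gamma$ measures a perfect forecast. How much of it is recovered by a noisy forecast, or by one of limited range, remains open.

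\begin{thebibliography}{99}\small
\bibitem{yu} X. Yu, Y. Jin, K. Tang and X. Yao. Robust optimization over time: a new perspective on dynamic optimization problems. \emph{IEEE Congress on Evolutionary Computation}, 2010.
\bibitem{fu} H. Fu, B. Sendhoff, K. Tang and X. Yao. Robust optimization over time: problem difficulties and benchmark problems. \emph{IEEE Trans. Evol. Comput.} 19 (2015), 731--745.
\bibitem{jin} Y. Jin, K. Tang, X. Yu, B. Sendhoff and X. Yao. A framework for finding robust optimal solutions over time. \emph{Memetic Computing} 5 (2013), 3--18.
\bibitem{adam} L. Adam and X. Yao. A simple yet effective approach to robust optimization over time. arXiv:1907.09248, 2019.
\bibitem{novoa} P. Novoa-Hern\'andez. Expected survival-time bounds for robust optimization over time under isotropic Gaussian dynamics. arXiv:2607.27280, 2026.
\bibitem{krengel} U. Krengel and L. Sucheston. Semiamarts and finite values. \emph{Bull. Amer. Math. Soc.} 83 (1977), 745--747.
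\bibitem{kleer} P. Kleer, J. van Leeuwaarden and D. Noordenbos. Sample-based prophet inequalities for random walks. arXiv:2609.26017, 2026.
\bibitem{yi} K. Yi and Q. Zhang. Multi-dimensional online tracking. \emph{Proc. SODA}, 2009.
\bibitem{calafiore} G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. \emph{Math. Program.} 102 (2005), 25--46.
\bibitem{rudelson} M. Rudelson. Sections of the difference body. \emph{Discrete Comput. Geom.} 23 (2000), 137--146.
\bibitem{bizeul} P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.
\bibitem{fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39 (1953), 42--47.
\bibitem{kashin} B. S. Kashin and A. A. Saakyan. \emph{Orthogonal Series}. American Mathematical Society, 1989.
\bibitem{pisier} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
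\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. \emph{Proc. ITCS}, 2015.
\bibitem{montgomery} S. J. Montgomery-Smith. Comparison of sums of independent identically distributed random vectors. \emph{Probab. Math. Statist.} 14 (1993), 281--285.
\end{thebibliography}

\end{document}
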